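\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\KL}{KL}

\title{Minimax Nash Equilibrium Regret\\ in Evolving Zero-Sum Games with Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study repeated zero-sum games whose payoff matrix, with $N$ entries, is changed by an adversary at each of $T$ rounds. A learner selects the actions of both players and sees only the selected entry. Its \emph{Nash equilibrium regret} is the distance between its total payoff and the value of the sum of the $T$ games. The best known bound for this problem was of order $T^{5/6}$. We determine the minimax rate up to absolute constants. It is $\Theta((N\log N)^{1/3}T^{2/3})$ when the two actions may be drawn jointly, and $\Theta((N\log N)^{1/4}T^{3/4})$ when they are drawn independently from mixed strategies known to the adversary. The first rate is due to sequences in which the value moves as fast as the smallest or the largest payoff. If it stays away from both by a margin $\rho$, the same algorithm has regret $\tilde O(\sqrt{NT/\rho})$ without knowing $\rho$, and we prove a lower bound that matches up to logarithms. We also characterize, up to logarithms, the trade-off between ending above and ending below the value. In particular, every $K$-armed bandit algorithm with regret $O(\sqrt{KT})$ must \emph{beat} the best arm by $\Omega(K^{1/4}T^{3/4})$ on some sequence.
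\end{abstract}

\section{Introduction}

We study \emph{online matrix games}. At each round $t$, a learner picks a row $i_t$ and a column $j_t$, while an adversary picks a matrix $A_t\in[-1,1]^{d_1\times d_2}$. The row player pays $A_t(i_t,j_t)$ to the column player. The learner acts on behalf of both, and wants neither of them to end up much worse off than at an equilibrium of the aggregate game. Its performance is therefore measured by the \emph{Nash equilibrium (NE) regret}
\[
\Big|\sum_{t=1}^T A_t(i_t,j_t)-\min_{x}\max_{y}\sum_{t=1}^T x^\top A_t\,y\Big|,
\]
where $x$ and $y$ range over mixed strategies.

The problem was introduced by Rivera Cardoso, Abernethy, Wang, and Xu~\cite{cardoso19}. They show that it cannot be solved by giving each player a no-regret algorithm, and that NE regret $\tilde O(\sqrt T)$ is nevertheless possible when $A_t$ is revealed after each round. Under \emph{bandit feedback}, where only $A_t(i_t,j_t)$ is revealed, they obtain a bound of order $T^{5/6}$ in expectation. To our knowledge, this bound has not been improved, and no lower bound beyond the classical $\Omega(\sqrt T)$ was known.

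The difficulty is that the objective is two-sided. An ordinary bandit algorithm may stop measuring a bad arm accurately, because underestimating its loss is harmless. Here, any entry may later become the saddle point of the aggregate game, and then an error of either sign on its past payoffs turns into regret.

\begin{table}[t]
\centering\small
\begin{tabular}{llcc}
\toprule
\textbf{Algorithm} & \textbf{Draws} & \textbf{Arbitrary payoffs} & \textbf{Margin $\rho$}\\
\midrule
Rivera Cardoso et al.~\cite{cardoso19} & independent & $\mathrm{poly}(N)\,\tilde O(T^{5/6})$ & --\\
\midrule
\textbf{Ours} & independent & $\Theta\big((N\log N)^{1/4}T^{3/4}\big)$ & --\\
\textbf{Ours} & joint & $\Theta\big((N\log N)^{1/3}T^{2/3}\big)$ & $\tilde\Theta\big(\sqrt{NT/\rho}\big)$\\
\bottomrule
\end{tabular}
\caption{NE regret under bandit feedback, for $N=d_1d_2$ and $T\gtrsim N\log N$. The last column is for $(N\log N/T)^{1/3}\le\rho\le c$, with $c$ an absolute constant. Section~\ref{sec:lower} gives the minimal dimensions required by each lower bound.}
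\label{tab:results}
\end{table}

\subsection{Original contributions}

We determine the minimax NE regret under bandit feedback (Table~\ref{tab:results}). The answer depends on whether the two actions can be correlated through randomness that the adversary does not see. If they can, the exponent of $T$ is $2/3$ (Theorems~\ref{thm:worst} and~\ref{thm:lb}). If they cannot, it is $3/4$ (Theorems~\ref{thm:indep} and~\ref{thm:lbindep}). In both cases the bounds match in $T$ and $N$, including the logarithm. The upper bounds hold with high probability, at all rounds simultaneously, against adaptive adversaries. The lower bounds hold even if the expectation is taken inside the absolute value.

We then identify when a $\sqrt T$ rate is possible. Exploration pushes the total payoff away from the value. This can be undone if some entry pays more, and some entry pays less, than the increments of the value. We quantify this by a margin $\rho$. Our algorithm explores aggressively and uses standard regret minimizers, as black boxes, to recover the resulting imbalance. It reduces exploration only when recovery is seen to fail. It thereby attains regret $\tilde O(\sqrt{NT/\rho})$ with no knowledge of $\rho$, and keeps the optimal worst-case rate (Theorems~\ref{thm:margin} and~\ref{thm:lbmargin}).

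Finally, we treat the two sides of the objective separately. Keeping the total payoff at most $R$ above the value forces the learner to fall about $T\sqrt{N/R}$ below it on some sequence, and this trade-off is attainable up to logarithms (Theorems~\ref{thm:lb} and~\ref{thm:asym}). With a single column, this describes the best-case regret of adversarial bandit algorithms.

\section{Related works}

\paragraph{Evolving games.}
Rivera Cardoso et al.~\cite{cardoso19} play a regularized equilibrium of the cumulative game, and use importance-weighted estimates under bandit feedback. The second phase of our algorithm follows this rule, which we analyze through a local second-order bound (Lemma~\ref{lem:smooth}). Convex-concave payoffs are studied in~\cite{cardoso18}. Zhang et al.~\cite{zhang22} consider other criteria under gradient feedback, including the distance from the sum of the values of the individual games. That benchmark differs from the value of the sum.

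\paragraph{Fixed games with bandit feedback.}
In~\cite{odonoghue21,maiti23,zhang26}, one player faces an opponent in a fixed unknown game and tries to secure its value. The resulting \emph{Nash regret} is one-sided, and rates of $\sqrt T$ or better are possible. These results do not apply to a changing matrix.

\paragraph{Long-term constraints.}
Castiglioni et al.~\cite{castiglioni22} cancel accumulated constraint violation in a recovery phase, where a black-box regret minimizer competes with a strictly feasible strategy. We use this technique in Theorem~\ref{thm:margin}. In our setting the imbalance can have either sign, it is observed only through an estimate, and failures of recovery determine the exploration rate.

\paragraph{Best-case regret and the cost of estimation.}
With full information, regularized leader algorithms never do much better than the best action~\cite{gofer16,guzman21}. Blum et al.~\cite{blum18} use this property to equalize error rates across groups. Trade-offs between regret and estimation error are known for stochastic bandits~\cite{erraqabi17,simchi23}, and costly observations also cause the $T^{2/3}$ rate in partial monitoring~\cite{cesa06}. Our lower bounds rest on a tension of the same kind. To obtain the factor $\log N$, we combine it with the second-moment method for sparse detection~\cite{ingster03}.

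\section{Preliminaries}\label{sec:prel}

Let $\cZ=[d_1]\times[d_2]$ be the set of entries, with $N=d_1d_2\ge2$. We view matrices as functions on $\cZ$. Inequalities, powers and exponentials of matrices are entrywise, and $\|S\|_\infty=\max_z|S(z)|$. The value $\val(S)=\min_x\max_y x^\top Sy$ is monotone and $1$-Lipschitz with respect to $\|\cdot\|_\infty$. Writing $z_t=(i_t,j_t)$, we let
\[
S_t=\sum_{s\le t}A_s,\qquad V_t=\val(S_t),\qquad P_t=\sum_{s\le t}A_s(z_s),\qquad \Delta_t=P_t-V_t .
\]
The NE regret is $|\Delta_T|\le 2T$. The horizon $T$ is known. Replacing each $A_t$ with $-A_t^\top$ exchanges the players and changes the sign of $\Delta_t$, so every statement below has a mirror image.

\subsection{Joint vs.\ independent draws, and the margin}

We consider two protocols.
\begin{itemize}
\item With \emph{joint draws}, the learner samples $z_t$ from an arbitrary distribution $q_t$ on $\cZ$.
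\item With \emph{independent draws}, $q_t$ must be a product $x_ty_t^\top$ of mixed strategies.
\end{itemize}
An \emph{adaptive} adversary chooses $A_t$ knowing the past and $q_t$, but not $z_t$. An \emph{oblivious} adversary fixes the sequence in advance. The algorithm of~\cite{cardoso19} uses independent draws. Against an oblivious adversary the two protocols coincide for randomized learners, who can choose $x_t$ and $y_t$ to be random pure strategies. Draws are joint unless stated otherwise.

\begin{definition}[Margin]\label{def:margin}
A sequence has \emph{margin} $\rho\in(0,1]$ with \emph{slack} $b\ge0$ if, for all $0\le s<t\le T$,
\[
\min_{z}(S_t-S_s)(z)+\rho(t-s)-b\;\le\;V_t-V_s\;\le\;\max_z(S_t-S_s)(z)-\rho(t-s)+b .
\]
\end{definition}
The entries attaining the minimum and the maximum are unknown to the learner and may depend on the interval. No stationarity is assumed.

\subsection{Smoothing the value through entropies}

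Let $\KL(x)$ be the relative entropy of $x$ with respect to the uniform distribution. For $\eta>0$, define
\[
\Phi_\eta(S)=\min_x\max_y\Big\{x^\top Sy+\frac{\KL(x)-\KL(y)}{\eta}\Big\}.
\]
The objective is strictly convex-concave, so it has a unique saddle point $(x,y)$. We write $\pi_\eta(S)=xy^\top$, and assume that values and saddle points are computed exactly. All proofs are in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:smooth}
For every $S$, it holds $-\ln(d_2)/\eta\le\Phi_\eta(S)-\val(S)\le\ln(d_1)/\eta$. Moreover, if $\eta\|B\|_\infty\le1$ and $\pi=\pi_\eta(S)$, then
\[
\big|\Phi_\eta(S+B)-\Phi_\eta(S)-\ip{\pi}{B}\big|\le\eta\ip{\pi}{B^2}.
\]
\end{lemma}

\subsection{Regret minimizers}

A \emph{regret minimizer} (RM) is an adversarial bandit algorithm with arm set $\cZ$ and losses in $[-1,1]$. We use \textsc{Exp3.P}~\cite{auer02} with the following guarantee~\cite[Section~3.2]{bubeck12}. When tuned for $T$ rounds, $N$ arms, losses in $[0,1]$ and confidence $\delta'$, its regret against any adaptive adversary is at most $5.15\sqrt{NT\ln(N/\delta')}$ with probability at least $1-\delta'$. Given $\delta\in(0,1)$, we take $\delta'=\delta/(2T^2)$. After rescaling the losses, the bound is at most
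\[
\cE:=11\sqrt{NT\ln(2NT^2/\delta)}.
\]

\section{A two-phase meta-algorithm}\label{sec:alg}

All our algorithms use the estimates
\begin{equation}\label{eq:est}
\hat A_t(z)=\frac{A_t(z)\one\{z_t=z\}}{q_t(z)},\qquad \hat S_t=\sum_{s\le t}\hat A_s,\qquad D_t=P_t-\val(\hat S_t).
\end{equation}
The \emph{imbalance} $D_t$ is the observable counterpart of $\Delta_t$. Set
\[
L=\ln(8N/\delta),\qquad \sigma(\gamma)=\sqrt{NTL/\gamma},\qquad \gamma_k=2^{-k},\qquad \sigma_k=\sigma(\gamma_k).
\]
We assume $T\ge8NL$, since otherwise the bounds of Theorems~\ref{thm:worst} and~\ref{thm:margin} exceed $2T$. Let $k_*\ge1$ be the largest $k$ with $\gamma_k\ge(NL/T)^{1/3}$, and write $\gamma_*=\gamma_{k_*}$ and $\sigma_*=\sigma_{k_*}$. Then
\begin{equation}\label{eq:star}
\sigma_*\le(NL)^{1/3}T^{2/3}\qquad\text{and}\qquad\gamma_*T\le2^{3/2}\sigma_* .
\end{equation}

\paragraph{Algorithm description.}
The procedure $\textsc{Play}(\pi,\gamma)$ executes one round. With probability $\gamma$ the round is \emph{exploring} and $z_t$ is uniform on $\cZ$. Otherwise $z_t\sim\pi$. The quantities in~\eqref{eq:est} are then updated with $q_t=(1-\gamma)\pi+\gamma/N$.

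Algorithm~\ref{alg:meta} starts with a \emph{recovery phase}, divided into levels $k=1,\dots,k_*$. At level $k$ it explores at rate $\gamma_k$. In the other rounds, an RM looks for low payoffs if the imbalance is nonnegative, and for high payoffs if it is negative. A new RM is started at each change of sign. The level ends if the imbalance nevertheless exceeds $30\sigma_k$ in absolute value. If all levels end, the algorithm enters a \emph{tracking phase}, in which it plays the regularized equilibrium of the estimated cumulative game.

\begin{algorithm}[ht]
\caption{\textsc{Recover-or-Track}$(T,\delta)$}\label{alg:meta}
\begin{algorithmic}[1]
\State $k\gets1$, $t\gets1$, $\hat S_0\gets0$, $D_0\gets0$
\While{$k\le k_*$ and $t\le T$}\Comment{Phase I: recovery}
\State $\chi_t\gets+1$ if $D_{t-1}\ge0$, and $\chi_t\gets-1$ otherwise
\State \textbf{if} $t$ is the first round of level $k$, or $\chi_t\ne\chi_{t-1}$, \textbf{then} start a new RM
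\State $\textsc{Play}(\pi_t,\gamma_k)$, where $\pi_t$ is the current distribution of the RM
\State \textbf{if} the round was not exploring \textbf{then} give the RM the loss $\chi_tA_t(z_t)$
\State \textbf{if} $|D_t|>30\sigma_k$ \textbf{then} $k\gets k+1$
\State $t\gets t+1$
\EndWhile
\While{$t\le T$}\Comment{Phase II: tracking}
\State $\textsc{Play}(\pi_\eta(\hat S_{t-1}),\gamma_*)$ with $\eta=\gamma_*/(2N)$
\State $t\gets t+1$
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{remark}[Order of the levels]
The exploration rate must start high, because payoffs that were not sampled cannot be measured later. A rate that is too high, on the other hand, shows up in the imbalance and can be lowered in time.
\end{remark}

\section{Analysis with arbitrary payoffs}\label{sec:worst}

We state two lemmas in a form that also covers the variants in Sections~\ref{sec:indep} and~\ref{sec:app}. In both, the adversary is adaptive, $u\ge1$ is arbitrary, and $L$ can be any number with $L\ge\ln N$. The first lemma controls the estimation error.

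\begin{lemma}\label{lem:est}
Fix $\gamma\in[NL/T,1]$. With probability at least $1-2Ne^{-uL}$, it holds $\|\hat S_t-S_t\|_\infty\le2u\sigma(\gamma)$ for every $t$ such that $q_1,\dots,q_t\ge\gamma/N$.
\end{lemma}

The second shows that, under the regularized equilibrium, the total payoff follows the estimated value in both directions. It allows the estimates to be shifted by matrices $C_t$, which are zero until Section~\ref{sec:app}.

\begin{lemma}\label{lem:track}
Fix $\gamma\in[\sqrt{NL/T},1]$, $\kappa\ge\gamma$, and $\eta=\gamma/(2N)$. Let $\tau$ be a stopping time, $\tilde S_t=\hat S_t-C_t$, and $\pi_t=\pi_\eta(\tilde S_{t-1})$. Suppose that, for all $t>\tau$,
\[
q_t\ge\max\Big\{\frac{\pi_t}{2},\frac{\gamma}{N}\Big\},\qquad\|q_t-\pi_t\|_1\le2\kappa,\qquad 0\le C_t-C_{t-1}\le\frac{2\gamma}{Nq_t}.
\]
Then, with probability at least $1-2e^{-uL}$, for all $t\ge\tau$,
\[
\big|(P_t-P_\tau)-\big(\val(\tilde S_t)-\val(\tilde S_\tau)\big)\big|\le20u\kappa T.
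\]
\end{lemma}

The thresholds bound the imbalance in Phase~I, and Lemma~\ref{lem:track} bounds its change in Phase~II. This gives our first main result.

\begin{theorem}\label{thm:worst}
For every adaptive adversary and every $u\ge1$, with probability at least $1-\delta^u$, Algorithm~\ref{alg:meta} satisfies
\[
\max_{t\le T}|\Delta_t|\le90u\,(NL)^{1/3}T^{2/3}.
\]
In particular, $\delta=1/2$ gives $\E\max_t|\Delta_t|=O((N\ln N)^{1/3}T^{2/3})$.
\end{theorem}

\begin{remark}
The same bound holds if Phase~I is skipped. The only correlation then needed is one shared coin per round, which decides whether the round is exploring.
\end{remark}

\section{Analysis with a positive margin}\label{sec:margin}

At level $k$, exploration moves the imbalance by at most $2\gamma_k$ per round on average. With margin $\rho$, the RM competes with an entry that moves it back by $\rho$ per round. Hence a level with $\gamma_k\le\rho/2$ never ends, provided that its threshold absorbs the slack and the regret of the RM.

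\begin{lemma}\label{lem:level}
Fix $\rho$, $b$, and $k\le k_*$ with $\gamma_k\le\rho/2$ and $\sigma_k\ge b+\cE$. With probability at least $1-\delta$, the following holds. If the sequence has margin $\rho$ with slack $b$, then Algorithm~\ref{alg:meta} never goes beyond level $k$, and $\max_t|\Delta_t|\le32\sigma_k$.
\end{lemma}

\begin{theorem}\label{thm:margin}
Fix $\rho\in(0,1]$, $b\ge0$, and an adaptive adversary. With probability at least $1-\delta$, if the sequence has margin $\rho$ with slack $b$, then Algorithm~\ref{alg:meta} satisfies
\[
\max_{t\le T}|\Delta_t|\le130\Big(\sqrt{NTL/\rho}+b+\cE\Big).
\]
\end{theorem}

Neither $\rho$ nor $b$ is an input of the algorithm. Stochastic payoffs give a simple example.

\begin{corollary}\label{cor:iid}
Suppose that the $A_t$ are i.i.d.\ with mean $\bar A$, and let
\[
\rho=\min\big\{\val(\bar A)-\min_z\bar A(z),\ \max_z\bar A(z)-\val(\bar A)\big\}.
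\]
If $\rho>0$, Algorithm~\ref{alg:meta} has NE regret $\tilde O(\sqrt{NT/\rho})$ with probability at least $1-2\delta$. Moreover, $\rho>0$ whenever $\bar A$ has no constant row and no constant column.
\end{corollary}

\section{How to play with independent draws}\label{sec:indep}

Without a shared coin, each player explores separately. If each does so at rate $\alpha$, the payoff is disturbed at rate $\alpha$, but some entries are reached only at a rate proportional to $\alpha^2$.

Let $\alpha=(NL/T)^{1/4}$, and assume $\alpha\le1/4$, since otherwise the next bound exceeds $2T$. At round $t$, write $\pi_\eta(\hat S_{t-1})=xy^\top$ with $\eta=\alpha^2/(2N)$, and play
\[
x_t=(1-\alpha)x+\alpha/d_1,\qquad y_t=(1-\alpha)y+\alpha/d_2 .
\]

\begin{theorem}\label{thm:indep}
For every adaptive adversary and every $u\ge1$, with probability at least $1-\delta^u$, this rule satisfies $\max_t|\Delta_t|\le42u\,(NL)^{1/4}T^{3/4}$. In particular, $\delta=1/2$ gives $\E\max_t|\Delta_t|=O((N\ln N)^{1/4}T^{3/4})$.
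\end{theorem}

\section{Lower bounds}\label{sec:lower}

In this section $c,C>0$ are absolute constants, $T\ge C\ln N$, and the learner may be randomized.

\begin{theorem}\label{thm:lb}
Let $d_1\ge2$, $R_+>0$, and $R_-\ge0$. If $-R_-\le\E\Delta_T\le R_+$ for every fixed sequence, then
\[
R_++R_-\ge cT\min\Big\{1,\sqrt{N\ln N/R_+}\Big\}.
\]
Consequently, for all $N\ge2$, every learner has $|\E\Delta_T|\ge c\min\{T,(N\ln N)^{1/3}T^{2/3}\}$ on some fixed sequence.
\end{theorem}

\begin{theorem}\label{thm:lbmargin}
Let $d_1\ge3$, $d_2\ge2$, and $0<\rho\le c$. For every learner, there is a fixed sequence with margin $\rho$ and slack $0$ on which
\[
\E|\Delta_T|\ge c\min\Big\{T,\ (N\ln N)^{1/3}T^{2/3},\ \sqrt{NT\ln N/\rho}\Big\}.
\]
\end{theorem}

\begin{theorem}\label{thm:lbindep}
Let $d_1,d_2\ge2$. For every learner with independent draws, there is an adaptive adversary for which $|\E\Delta_T|\ge c\min\{T,(N\ln N)^{1/4}T^{3/4}\}$.
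\end{theorem}

The three results share one construction. The adversary first hides a small random bias in many entries that are expensive to sample. It then makes the value depend on one row or column of these entries, and cancels all of their biases, except possibly one. Finally, it plays matrices with tiny entries, under which the increase of the value depends on whether such an exception exists. The learner sees the cancellation only when it is too late to sample, so it cannot focus on the suspicious entries. This is the source of the factor $\ln N$.

For Theorem~\ref{thm:lbindep}, the adversary also withholds the bias whenever the announced strategies explore too much. This prevents the players from gaining information by exploring simultaneously.

\section{Applications to one-sided guarantees and multi-armed bandits}\label{sec:app}

Suppose that one player, say the row player, requires a stronger guarantee than the other. Theorem~\ref{thm:lb} bounds the price of this from below. To match it, we track the value of a matrix of lower confidence bounds, biasing the estimates in the manner of~\cite{auer02}.

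Let $L'=\ln(4NT/\delta)$, fix $R\in[\sqrt{NTL'},T/2]$, and set $\gamma=R/T$ and $\eta=\gamma/(2N)$. At round $t$, call $\textsc{Play}(\pi_\eta(\hat S_{t-1}-C_{t-1}),\gamma)$, where
\[
C_t(z)=3\sqrt{L'W_t(z)},\qquad W_t(z)=\frac{L'N^2}{\gamma^2}+\sum_{s\le t}\frac1{q_s(z)}.
\]

\begin{theorem}\label{thm:asym}
For every adaptive adversary, with probability at least $1-\delta$, this rule satisfies
\[
-26R-6T\sqrt{NL'/R}\;\le\;\Delta_t\;\le\;23R\qquad\text{for all }t\le T.
\]
\end{theorem}

Thus, up to logarithmic factors, the optimal pairs $(R_+,R_-)$ with $\sqrt{NT}\le R_+\le R_-$ are those with $R_+R_-^2\asymp NT^2$.

\paragraph{Best-case regret of bandit algorithms.}
When $d_1=K$ and $d_2=1$, the quantity $\Delta_T$ is the usual regret in a $K$-armed adversarial bandit. With full information, exponential weights has optimal regret and never beats the best arm~\cite{gofer16}. With bandit feedback this is impossible. By Theorem~\ref{thm:lb}, for $T$ large enough in terms of $K$, any algorithm with expected regret $O(\sqrt{KT})$ has expected regret $-\Omega(K^{1/4}T^{3/4}\sqrt{\ln K})$ on some fixed sequence. Conversely, Theorem~\ref{thm:asym} with $R=\sqrt{KTL'}$ keeps the regret between $-\tilde O(K^{1/4}T^{3/4})$ and $\tilde O(\sqrt{KT})$.

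\paragraph{Equal error rates.}
Suppose that each round belongs to one of two groups, announced before play, and that the group sizes $T_1,T_2$ are known. As in~\cite{blum18}, assume that each arm has the same average loss on both groups, and run a separate learner on each. The smallest average loss of an arm is then the same in both groups. By Theorem~\ref{thm:worst}, with probability at least $1-2\delta$, both average losses of the learner are within $O((KL/\min\{T_1,T_2\})^{1/3})$ of this common number. Hence vanishing regret and asymptotically equal error rates remain compatible under bandit feedback.

\appendix

\section{Omitted proofs}\label{app:proofs}

In the proofs of the upper bounds, $\E_t$ denotes expectation given the past, $q_t$, and $A_t$. We use the following form of Freedman's inequality (see, e.g.,~\cite{beygelzimer11}).

\begin{fact}\label{fact:freedman}
Let $\lambda,\ell,M>0$. Each of the following holds with probability at least $1-e^{-\ell}$, simultaneously for all $t$.
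\begin{enumerate}
\item[(a)] If $\E_sX_s=0$ and $\lambda X_s\le1$, then $\sum_{s\le t}X_s\le\lambda\sum_{s\le t}\E_sX_s^2+\ell/\lambda$.
\item[(b)] If $0\le Y_s\le M$, then $\sum_{s\le t}Y_s\le2\sum_{s\le t}\E_sY_s+M\ell$.
\end{enumerate}
\end{fact}
Indeed, since $e^x\le1+x+x^2$ for $x\le1$, the process $\exp(\lambda\sum X_s-\lambda^2\sum\E_sX_s^2)$ is a supermartingale, and (a) follows from Ville's inequality. Part (b) is (a) with $X_s=Y_s-\E_sY_s$ and $\lambda=1/M$.

\subsection{Proof omitted from Section~\ref{sec:prel}}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
The first claim follows from $0\le\KL(x)\le\ln d_1$ and $0\le\KL(y)\le\ln d_2$.

Let $(x,y)$ be the saddle point for $S$. Fixing $x$ and maximizing over the second strategy gives
\[
\Phi_\eta(S+B)\le\frac{\KL(x)}\eta+\frac1\eta\ln\Big(\frac1{d_2}\sum_je^{\eta(x^\top(S+B))_j}\Big),
\]
with equality when $B=0$. Since $y_j\propto e^{\eta(x^\top S)_j}$, subtracting $\Phi_\eta(S)$ yields
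\[
\Phi_\eta(S+B)-\Phi_\eta(S)\le\frac1\eta\ln\sum_jy_je^{\eta(x^\top B)_j}\le\frac1\eta\ln\ip{\pi}{e^{\eta B}}\le\ip\pi B+\eta\ip\pi{B^2},
\]
where the second step is Jensen's inequality, and the third uses $e^v\le1+v+v^2$ and $\ln(1+v)\le v$. Fixing $y$ and minimizing over the first strategy gives, in the same way,
\[
\Phi_\eta(S+B)-\Phi_\eta(S)\ge-\frac1\eta\ln\ip\pi{e^{-\eta B}}\ge\ip\pi B-\eta\ip\pi{B^2}.\qedhere
\]
\end{proof}

\subsection{Proofs omitted from Section~\ref{sec:worst}}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
Fix $z$ and a sign, and let $X_s=\pm(\hat A_s(z)-A_s(z))\one\{q_s\ge\gamma/N\}$. Then $\E_sX_s=0$, $|X_s|\le N/\gamma$, and $\E_sX_s^2\le N/\gamma$. The number $\lambda=\sqrt{L\gamma/(NT)}$ is at most $\gamma/N$, because $\gamma\ge NL/T$. Fact~\ref{fact:freedman}(a) with $\ell=uL$ bounds all partial sums by $\lambda TN/\gamma+uL/\lambda=(1+u)\sigma(\gamma)$. A union bound over the $2N$ choices proves the claim.
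\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
The assumption on $\gamma$ gives $NL/\gamma\le\gamma T\le T$, and in particular $L\le\gamma T$. For $t>\tau$, define
\[
Y_t=\big|A_t(z_t)-\ip{\pi_t}{\hat A_t}\big|\le\Big|1-\frac{\pi_t(z_t)}{q_t(z_t)}\Big|,\qquad Y'_t=\ip{\pi_t}{\hat A_t^2}\le\frac2{q_t(z_t)},
\]
and let both be zero for $t\le\tau$. We have $Y_t\le1$ and $\E_tY_t\le\|q_t-\pi_t\|_1\le2\kappa$. Likewise, $Y_t'\le2N/\gamma$ and $\E_tY'_t\le2N$. By Fact~\ref{fact:freedman}(b), with probability at least $1-2e^{-uL}$,
\[
\sum_tY_t\le4\kappa T+uL\le5u\kappa T,\qquad\sum_tY'_t\le4NT+\frac{2uNL}\gamma\le5uNT.
\]

Let $\beta_t=C_t-C_{t-1}$ and $B_t=\tilde S_t-\tilde S_{t-1}=\hat A_t-\beta_t$. The assumptions imply $0\le\beta_t\le2$ and $\ip{\pi_t}{\beta_t}\le4\gamma$, and thus $\ip{\pi_t}{\beta_t^2}\le8\gamma$. Moreover, $\|B_t\|_\infty\le N/\gamma+2\le1/\eta$. Hence Lemma~\ref{lem:smooth} and $B_t^2\le2\hat A_t^2+2\beta_t^2$ give
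\[
\big|\Phi_\eta(\tilde S_t)-\Phi_\eta(\tilde S_{t-1})-A_t(z_t)\big|\le Y_t+4\gamma+\eta(2Y_t'+16\gamma).
\]
We sum over rounds. By Lemma~\ref{lem:smooth}, replacing $\Phi_\eta$ with $\val$ at both endpoints costs at most $\ln(N)/\eta\le2\gamma T$. The total error is therefore at most
\[
5u\kappa T+4\gamma T+5u\gamma T+4\gamma T+2\gamma T\le20u\kappa T.\qedhere
\]
\end{proof}

The next lemma collects the deterministic properties of Phase~I.

\begin{lemma}\label{lem:det}
If round $t$ is played at level $k$, then $|D_t-D_{t-1}|\le\sigma_k$ and $|D_t|\le31\sigma_k$. If it is the first round of level $k$, then $|D_{t-1}|\le22\sigma_k$.
\end{lemma}
\begin{proof}
We have $|D_t-D_{t-1}|\le1+N/\gamma_k\le2N/\gamma_k$. Since $\gamma_k\ge NL/T$, we also have $\sigma_k\ge LN/\gamma_k\ge2N/\gamma_k$. This proves the first claim.

The others follow by induction on $t$. If $t$ opens level $k$, then either $t=1$ and $D_0=0$, or $|D_{t-1}|\le31\sigma_{k-1}=31\sigma_k/\sqrt2\le22\sigma_k$. If it does not, then $|D_{t-1}|\le30\sigma_k$ by the rule for ending a level. In both cases $|D_t|\le31\sigma_k$.
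\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
Let $\tau$ be the last round of Phase~I. By Lemma~\ref{lem:det}, $|D_t|\le31\sigma_*$ for $t\le\tau$. Phase~II satisfies the assumptions of Lemma~\ref{lem:track} with $\gamma=\kappa=\gamma_*$ and $C_t=0$. On the event of that lemma, Equation~\eqref{eq:star} gives
\[
|D_t-D_\tau|\le20u\gamma_*T\le57u\sigma_*\qquad\text{for }t\ge\tau.
\]
All rounds have $q_t\ge\gamma_*/N$, so on the event of Lemma~\ref{lem:est} we have $|\Delta_t-D_t|\le2u\sigma_*$. Altogether, $|\Delta_t|\le90u\sigma_*$, and Equation~\eqref{eq:star} gives the stated bound. The failure probability is at most $(2N+2)e^{-uL}\le\delta^u$. Integrating over $u\ge1$ gives the bound in expectation.
\end{proof}

\subsection{Proofs omitted from Section~\ref{sec:margin}}

\begin{proof}[Proof of Lemma~\ref{lem:level}]
We work on the intersection of three events.
\begin{enumerate}
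\item[(i)] For all rounds $t$ played at levels at most $k$, it holds $\|\hat S_t-S_t\|_\infty\le2\sigma_k$. By Lemma~\ref{lem:est}, this fails with probability at most $2Ne^{-L}$.
\item[(ii)] Let $\xi_t$ indicate that round $t$ is exploring. Then $|\sum_{s\le t}(\xi_s-\E_s\xi_s)|\le\frac54\sqrt{TL}$ for all $t$. By Fact~\ref{fact:freedman}(a) with $\lambda=\sqrt{L/T}$, this fails with probability at most $2e^{-L}$.
\item[(iii)] Every RM has regret at most $\cE$ after each of its updates. Fix a starting round and a number of updates. The RM faces an adaptive loss sequence, which we complete with zero losses after that number of updates, or when the RM is discarded. A union bound over the at most $T^2$ choices shows that (iii) fails with probability at most $\delta/2$.
\end{enumerate}
The three events hold together with probability at least $1-\delta$.

Assume that the sequence has margin $\rho$ with slack $b$. Suppose, for a contradiction, that $D_t>30\sigma_k$ at a round $t$ of level $k$. By Lemma~\ref{lem:det}, $D_{t-1}>0$, so the current RM is minimizing payoffs. Let $s+1$ be the round at which it was started. Either $s+1$ opens level $k$, or round $s$ belongs to level $k$ and $D_{s-1}<0$. In both cases, Lemma~\ref{lem:det} gives $D_s\le22\sigma_k$.

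By (ii), at most $\gamma_k(t-s)+\frac52\sqrt{TL}$ of the rounds $s+1,\dots,t$ are exploring. In each of them, the learner's payoff exceeds that of any entry by at most $2$. Therefore
\begin{align*}
P_t-P_s&\le\min_z(S_t-S_s)(z)+\cE+2\gamma_k(t-s)+5\sqrt{TL}\\
&\le V_t-V_s+b+\cE+5\sqrt{TL}\\
&\le\val(\hat S_t)-\val(\hat S_s)+8\sigma_k.
\end{align*}
The first inequality uses (iii). The second uses the margin and $2\gamma_k\le\rho$. The third uses (i), $b+\cE\le\sigma_k$, and $\sigma_k\ge2\sqrt{TL}$. Hence $D_t\le D_s+8\sigma_k\le30\sigma_k$, a contradiction. The case $D_t<-30\sigma_k$ is symmetric and uses the other inequality in Definition~\ref{def:margin}.

Thus the algorithm never goes beyond level $k$. By this and Lemma~\ref{lem:det} for the lower levels, $|D_t|\le30\sigma_k$ at all rounds. Then (i) gives $|\Delta_t|\le32\sigma_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:margin}]
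Let $F=\sqrt{NTL/\rho}+b+\cE$. Call $k\in[k_*]$ \emph{good} if $\gamma_k\le\rho/2$ and $\sigma_k\ge b+\cE$. A level that is not good satisfies $\sigma_k\le\sqrt2F$.

If no level is good, Theorem~\ref{thm:worst}, in the form $|\Delta_t|\le90\sigma_*$ established in its proof, gives the bound $90\sqrt2F\le130F$. Otherwise, let $k$ be the first good level. If $k=1$, then $\sigma_k=\sqrt{2NTL}\le2F$. If $k>1$, then $\sigma_k=\sqrt2\sigma_{k-1}\le2F$. In both cases, Lemma~\ref{lem:level} gives the bound $64F$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iid}]
By the maximal form of Hoeffding's inequality, with probability at least $1-\delta$ we have $\|S_t-t\bar A\|_\infty\le h:=\sqrt{2T\ln(2N/\delta)}$ for all $t$. Then $|V_t-t\val(\bar A)|\le h$ as well. The sequence therefore has margin $\rho$ with slack $4h$, and Theorem~\ref{thm:margin} applies.

If $\val(\bar A)=\min_z\bar A(z)$, every row in the support of an optimal row strategy is constant. Likewise, $\val(\bar A)=\max_z\bar A(z)$ forces a constant column.
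\end{proof}

\subsection{Proof omitted from Section~\ref{sec:indep}}

\begin{proof}[Proof of Theorem~\ref{thm:indep}]
Let $\gamma=\alpha^2=\sqrt{NL/T}$ and $\pi_t=\pi_\eta(\hat S_{t-1})$. The distribution $q_t=x_ty_t^\top$ satisfies
\[
q_t\ge\gamma/N,\qquad q_t\ge(1-\alpha)^2\pi_t\ge\pi_t/2,\qquad\|q_t-\pi_t\|_1\le4\alpha.
\]
Lemma~\ref{lem:track} with $\tau=0$, $\kappa=2\alpha$, and $C_t=0$ gives $|D_t|\le40u\alpha T$. Lemma~\ref{lem:est} gives $|\Delta_t-D_t|\le2u\sigma(\gamma)=2u\alpha T$. The failure probability and the expectation are bounded as in Theorem~\ref{thm:worst}.
\end{proof}

\subsection{Proofs omitted from Section~\ref{sec:lower}}

We use two elementary observations. A bound in expectation that holds for all deterministic adversaries of a given type also holds for their mixtures. Moreover, a bound on $\E\Delta_T$ that holds for all sequences, or for all adaptive adversaries, also holds for $\E\Delta_t$ at every $t\le T$. Indeed, the adversary can play the zero matrix after round $t$.

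\paragraph{The construction.}
Let $n=\lfloor T/4\rfloor$. We choose $C$ so that $n\ge2^{16}\ln N$; in particular, $n\ge T/8$. The construction takes place in a $d_1'\times d_2'$ submatrix, called the \emph{core}, whose cumulative value will always equal $V_t$. For a set $J\subseteq[d_2']$, the \emph{hidden} entries are $\cH=\{2,\dots,d_1'\}\times J$. In all three applications, $M:=|\cH|\ge N/6$.

If $d_1'-1\ge|J|$, we call the columns of $\cH$ \emph{lines} and set $\zeta=-1$. Otherwise, the lines are the rows of $\cH$ and $\zeta=+1$. Each line has $m\ge\sqrt M$ entries, and $m\ge2$ when $\zeta=+1$.

Fix $\varepsilon\in(0,1/4]$, a line $\cL$, and a hypothesis $h\in\{0,1\}$. Draw independent uniform signs $s_z$ for $z\in\cH$. If $h=0$, let $s'_z=s_z$ for all $z\in\cL$. If $h=1$, do the same, but flip $s'_{z^*}$ at an independent uniform $z^*\in\cL$. We write $\E^h$ for expectation under hypothesis $h$. There are three consecutive stages of $n$ rounds each.
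\begin{enumerate}
\item \emph{Hiding.} Each round is declared \emph{active} or \emph{idle}, as a function of $q_t$ only. In an active round, each hidden entry $z$ independently equals $1/2$ with probability $(1+\varepsilon s_z)/2$, and $0$ otherwise. In an idle round, hidden entries equal $1/4$. All other core entries outside row~$1$ equal $1/4$. Row~$1$ is deterministic, and its cumulative payoffs in the core are zero at the end of the stage. Let $n'$ be the number of active rounds, and set
\[
w=\varepsilon n'/2,\qquad\bar w=\varepsilon n/2\le n/8.
\]
\item \emph{Selection.} Each $z\in\cL$ pays $-(n+\varepsilon n's'_z)/(4n)$ per round. Any other core entry outside row~$1$ pays $-1/2$ if its row meets $\cL$, and $0$ otherwise. Row~$1$ pays $-w/n$ if $\zeta=-1$, and $0$ if $\zeta=+1$.
\item \emph{Test.} Row~$1$ pays $w/n$ per round, and the rest of the core pays $0$.
\end{enumerate}
Afterwards the core pays $0$. We denote the rounds of the test stage by $t_1+1,\dots,t_2$. Payoffs outside the core, and payoffs before the hiding stage, are deterministic. Before the hiding stage, core entries outside row~$1$ pay $0$.

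Let $\bar S_t$ be the cumulative core matrix in which each random hidden payoff is replaced by its conditional mean $(1+\varepsilon s_z)/4$, and let $\bar V_t=\val(\bar S_t)$. On each entry, the replacement error is a martingale with at most $n$ nonzero increments, each confined to an interval of length $1/2$. Hoeffding's lemma and the standard bound on the maximum of sub-Gaussian variables give
\begin{equation}\label{eq:noise}
\E^h|V_t-\bar V_t|\le\tfrac14\sqrt{2n\ln(2N)}\le\nu:=\tfrac12\sqrt{n\ln N}.
\end{equation}

\begin{lemma}\label{lem:values}
It holds $\E^0\bar V_{t_1}=\E^1\bar V_{t_1}$. Under $h=0$, we have $\bar V_{t_2}=0$. Under $h=1$, we have $\zeta\bar V_{t_2}=w\one\{s_{z^*}=\zeta\}$.
\end{lemma}
\begin{proof}
For $t\ge t_1$ and $z\in\cL$, we have $\bar S_t(z)=\varepsilon n'(s_z-s_z')/4$. This is zero, except that it equals $ws_{z^*}$ at $z^*$ when $h=1$. Any other entry outside row~$1$ is at most $-3n/16\le-w$ if its row meets $\cL$, and at least $3n/16\ge w$ otherwise. Row~$1$ is constant; call its value $a_t$.

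If $\zeta=-1$, the column containing $\cL$ dominates all others, so $\bar V_t=\min\{a_t,\min_{z\in\cL}\bar S_t(z)\}$. Here $a_{t_1}=-w$ and $a_{t_2}=0$. Thus $\bar V_{t_1}=-w$, and $\bar V_{t_2}$ is as claimed.

If $\zeta=+1$, the row containing $\cL$ dominates all other rows except row~$1$, so $\bar V_t=\min\{a_t,\max_{z\in\cL}\bar S_t(z)\}$. Here $a_{t_1}=0$ and $a_{t_2}=w$. The inner maximum is nonnegative because $m\ge2$. Thus $\bar V_{t_1}=0$, and $\bar V_{t_2}$ is as claimed.

Finally, the law of $w$ does not depend on $h$.
\end{proof}

Let $n_z$ be the number of active rounds in which $z$ is played, and let $Q=\sum_{z\in\cH}\E n_z$. Let $\cT$ consist of all the learner's randomness, including that used for the draws, and the payoffs observed up to the end of the hiding stage. The law of $\cT$ depends on neither $\cL$ nor $h$. All of the learner's payoffs are functions of $(\cT,s')$.

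\begin{lemma}\label{lem:tv}
If $\varepsilon^2Q\le10^{-5}N\ln N$, there is a line $\cL$ for which the laws of $(\cT,s')$ under $h=0$ and $h=1$ are at total variation distance at most $1/4$.
\end{lemma}
\begin{proof}
The lines partition $\cH$, so one of them satisfies $\frac1m\sum_{z\in\cL}\E n_z\le Q/M$. Fix this line.

The likelihood of $\cT$ factorizes over the hidden entries. Hence, given $\cT$, the signs $s_z$ are independent. The posterior log-odds $\Lambda_z$ of $s_z$ is a sum with one term for each active play of $z$. The term is $\ln\frac{1+\varepsilon}{1-\varepsilon}$ if the payoff was $1/2$, and its negative otherwise. Since $\E[s_z\mid\cT]=\tanh(\Lambda_z/2)$,
\begin{equation}\label{eq:wald}
\E\big[\Lambda_z\tanh(\Lambda_z/2)\big]=\E[s_z\Lambda_z]=\varepsilon\ln\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)\E n_z\le3\varepsilon^2\,\E n_z .
\end{equation}

Given $\cT$, the likelihood ratio of $s'$ under $h=1$ with respect to $h=0$ is $\frac1m\sum_{z\in\cL}X_z$, where $X_z=e^{-\Lambda_zs'_z}$. Under $h=0$ and given $\cT$, the $X_z$ are independent and nonnegative. A direct computation shows that they have mean $1$ and variance $2\cosh\Lambda_z-2=4\sinh^2(\Lambda_z/2)$.

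Let $\theta=\ln(em)/8$, and let $m'$ be the number of $z\in\cL$ with $|\Lambda_z|>\theta$. We use $\E^0[|X_z-1|\mid\cT]\le2$ for these entries, and the variance for the others. The conditional total variation distance is then
\[
\frac12\E^0\Big[\Big|\frac1m\sum_{z\in\cL}(X_z-1)\Big|\ \Big|\ \cT\Big]\le\frac{m'}m+\frac{\sinh(\theta/2)}{\sqrt m}.
\]
By convexity, $\sinh(\theta/2)\le\frac18\sinh(\ln(em)/2)\le\sqrt{em}/16$, so the second term is at most $1/8$. For the first, note that $\tanh(\theta/2)\ge\tanh(1/16)\ge1/17$. Markov's inequality and Equation~\eqref{eq:wald} give
\[
\E\frac{m'}m\le\frac{3\varepsilon^2Q}{M\theta\tanh(\theta/2)}\le\frac{408\,\varepsilon^2Q}{M\ln(em)}.
\]
Finally, $M\ge N/6$ and $\ln(em)\ge1+\frac12\ln(N/6)\ge\frac12\ln N$. The last expression is thus at most $408\cdot12\cdot10^{-5}<1/8$.
\end{proof}

\begin{lemma}\label{lem:master}
Let $0<\bar Q\le10^{-9}n$. Suppose that $Q\le\bar Q$ and $\E n'\ge7n/8$ for every $\varepsilon\in(0,1/4]$. Suppose also that one of the following holds.
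\begin{enumerate}
\item[(a)] The core is the whole matrix, and $|\E^h[\Delta_{t_2}-\Delta_{t_1}]|\le R$ for all $\varepsilon,\cL,h$.
\item[(b)] $\E^h|\Delta_T|\le R$ for all $\varepsilon,\cL,h$.
\end{enumerate}
Then $R\ge\frac n{64}\min\big\{\frac14,\sqrt{10^{-5}N\ln N/\bar Q}\big\}$.
\end{lemma}
\begin{proof}
Let $\varepsilon$ be the minimum in the statement, and let $\cL$ be given by Lemma~\ref{lem:tv}. The bounds on $n$ and $\bar Q$ give $\varepsilon^2\ge2^{12}\ln(N)/n$, that is, $4\nu\le\varepsilon n/32$. By Lemma~\ref{lem:values},
\begin{equation}\label{eq:gap}
\E^1[\zeta\bar V_{t_2}]-\E^0[\zeta\bar V_{t_2}]\ge\frac{\bar w}2-\E[\bar w-w]\ge\frac{3\bar w}8 .
\end{equation}

In case (a), let $G=P_{t_2}-P_{t_1}$. All payoffs in the test stage lie in $[0,w/n]$, so $G\in[0,\bar w]$. By Equation~\eqref{eq:noise}, $\E^hG$ is within $R+2\nu$ of $\E^h[\bar V_{t_2}-\bar V_{t_1}]$.

In case (b), let $G$ be the projection of $\zeta P_T$ on $[0,\bar w]$. Since $\zeta\bar V_T=\zeta\bar V_{t_2}$ lies in this interval, $|G-\zeta\bar V_{t_2}|\le|P_T-\bar V_T|$. Hence $\E^hG$ is within $R+\nu$ of $\E^h[\zeta\bar V_{t_2}]$.

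In both cases, Equation~\eqref{eq:gap} and Lemma~\ref{lem:values} give $|\E^1G-\E^0G|\ge3\bar w/8-2R-4\nu$. On the other hand, $G$ is a function of $(\cT,s')$ with values in $[0,\bar w]$, so Lemma~\ref{lem:tv} gives $|\E^1G-\E^0G|\le\bar w/4$. Therefore $2R\ge\varepsilon n/16-4\nu\ge\varepsilon n/32$.
\end{proof}

In the three remaining proofs, $\gtrsim$ hides absolute constants.

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let the core be the whole matrix, and let $J=[d_2]$. The hiding stage starts at round $1$, all of its rounds are active, and row~$1$ pays $0$ in it. This adversary is oblivious, and $M\ge N/2$.

All payoffs in the hiding stage are nonnegative and row~$1$ is zero, so $V_n=0$. Each play of a hidden entry has conditional mean at least $1/8$. Hence $Q/8\le\E\Delta_n\le R_+$, and we set $\bar Q=8R_+$. If $\bar Q>10^{-9}n$, then $R_+\gtrsim T$. Otherwise, Lemma~\ref{lem:master}(a) applies with $R=R_++R_-$. This proves the first claim.

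The second claim follows by taking $R_+=R_-$, after exchanging the players if $d_1=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lbmargin}]
Suppose that $\E|\Delta_T|\le R$ on all sequences with margin $\rho$ and slack $0$. Use the construction of the previous proof on the core formed by the first $d_1-1$ rows and $d_2-1$ columns. Then $M=(d_1-2)(d_2-1)\ge N/6$. The last row always pays $1$. The rest of the last column pays $-\rho$ during the hiding stage, and $-1$ afterwards.

The last row is dominated. Once it is deleted, so is the last column. Hence $V_t$ is the value of the core. The increment $V_t-V_{t-1}$ is zero during the hiding stage, and lies in $[-1/2,1/2]$ afterwards. For $\rho\le1/2$, the entries $(1,d_2)$ and $(d_1,1)$ thus show that every realization has margin $\rho$ with slack $0$.

To bound $Q$, consider a different continuation of the hiding stage, in which the core pays $0$ and the last row and column keep their payoffs $1$ and $-\rho$. This sequence also has margin $\rho$ with slack $0$. It has $V_T=0$ and $\E P_T\ge Q/8-\rho T$. Hence $Q\le\bar Q:=8(R+\rho T)$.

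Let $\rho\le10^{-9}/128$, so that $8\rho T\le10^{-9}n/2$. If $\bar Q>10^{-9}n$, then $R\gtrsim T$. Otherwise, Lemma~\ref{lem:master}(b) gives
\[
R\gtrsim T\min\Big\{1,\sqrt{\frac{N\ln N}{R+\rho T}}\Big\}.
\]
If $R\ge\rho T$, this yields $R\gtrsim\min\{T,(N\ln N)^{1/3}T^{2/3}\}$. If $R<\rho T$, it yields $R\gtrsim\min\{T,\sqrt{NT\ln N/\rho}\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lbindep}]
Suppose that $|\E\Delta_T|\le R$ for all adaptive adversaries, with $R>0$. Let the core be the whole matrix, and let $J=\{2,\dots,d_2\}$, so that $M\ge N/4$.

The hiding stage is preceded by $n$ rounds in which the entries $(1,j)$ with $j\ge2$ pay $-1/2$, and all others pay $0$. During the hiding stage, these entries pay $1/2$, and entry $(1,1)$ pays $0$. Row~$1$ thus has zero cumulative payoffs at round $2n$, as required. Let $\alpha_t=1-x_t(1)y_t(1)$. A round of the hiding stage is active if and only if $\alpha_t\le\bar\alpha:=128R/n$.

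In both $S_n$ and $S_{2n}$, row~$1$ is nonpositive and column~$1$ is nonnegative. Hence $V_n=V_{2n}=0$. During the hiding stage, every entry other than $(1,1)$ has conditional mean at least $1/8$. Therefore
\[
\frac18\,\E\sum_{t=n+1}^{2n}\alpha_t\le\E[\Delta_{2n}-\Delta_n]\le2R.
\]
The expected number of idle rounds is then at most $16R/\bar\alpha=n/8$, so $\E n'\ge7n/8$.

In an active round, independence of the draws implies that a hidden entry is played with probability
\[
(1-x_t(1))(1-y_t(1))\le\alpha_t^2\le\bar\alpha^2.
\]
Thus $Q\le\bar Q:=n\bar\alpha^2=2^{14}R^2/n$. If $\bar Q>10^{-9}n$, then $R\gtrsim T$. Otherwise, Lemma~\ref{lem:master}(a), applied with $2R$ in place of $R$, gives
\[
R\gtrsim T\min\Big\{1,\frac{\sqrt{NT\ln N}}R\Big\}.
\]
Hence $R\gtrsim\min\{T,(N\ln N)^{1/4}T^{3/4}\}$.
\end{proof}

\subsection{Proof omitted from Section~\ref{sec:app}}

\begin{proof}[Proof of Theorem~\ref{thm:asym}]
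Let $W_0=L'N^2/\gamma^2$. All entries of $C_0$ equal $c_0:=3L'N/\gamma$, and $c_0\le3R$ because $R^2\ge NTL'$.

We first show that $C_t$ is a valid confidence width. For $j\in\{0,\dots,T-1\}$, let $\lambda_j=\sqrt{L'/(2^jW_0)}\le\gamma/N$. Apply Fact~\ref{fact:freedman}(a) to $\pm(\hat A_s(z)-A_s(z))$, with $\lambda=\lambda_j$ and $\ell=L'$, for all $z$ and $j$. The total failure probability is at most $2NTe^{-L'}=\delta/2$. Since $W_t(z)\le W_0+TN/\gamma<2^TW_0$, some $j$ satisfies $2^jW_0\le W_t(z)<2^{j+1}W_0$. For this $j$,
\[
|\hat S_t(z)-S_t(z)|\le\lambda_jW_t(z)+L'/\lambda_j\le(\sqrt2+1)\sqrt{L'W_t(z)}\le C_t(z).
\]
Writing $\tilde S_t=\hat S_t-C_t$, we get $S_t-2C_t\le\tilde S_t\le S_t$. Moreover, $\|C_t\|_\infty\le c_0+3\sqrt{L'TN/\gamma}\le3R+3T\sqrt{NL'/R}$. Hence
\begin{equation}\label{eq:lcb}
V_t-6R-6T\sqrt{NL'/R}\le\val(\tilde S_t)\le V_t .
\end{equation}

By concavity of the square root,
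\[
0\le C_t(z)-C_{t-1}(z)\le\frac{3\sqrt{L'}}{2\sqrt{W_0}\,q_t(z)}=\frac{3\gamma}{2Nq_t(z)}.
\]
So Lemma~\ref{lem:track} applies with $L'$ in place of $L$, $\tau=0$, $\kappa=\gamma$, and $u=1$. Since $\val(\tilde S_0)=-c_0$, it gives
\[
|P_t-\val(\tilde S_t)-c_0|\le20R\qquad\text{for all }t,
\]
except with probability $2e^{-L'}\le\delta/2$. Combining this with Equation~\eqref{eq:lcb} and $0\le c_0\le3R$ proves both inequalities.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{auer02} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1), 2002.

\bibitem{beygelzimer11} A.~Beygelzimer, J.~Langford, L.~Li, L.~Reyzin, and R.~E. Schapire. Contextual bandit algorithms with supervised learning guarantees. In \emph{AISTATS}, 2011.

\bibitem{blum18} A.~Blum, S.~Gunasekar, T.~Lykouris, and N.~Srebro. On preserving non-discrimination when combining expert advice. In \emph{NeurIPS}, 2018.

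\bibitem{bubeck12} S.~Bubeck and N.~Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. \emph{Foundations and Trends in Machine Learning}, 5(1), 2012.

\bibitem{castiglioni22} M.~Castiglioni, A.~Celli, A.~Marchesi, G.~Romano, and N.~Gatti. A unifying framework for online optimization with long-term constraints. In \emph{NeurIPS}, 2022.

\bibitem{cesa06} N.~Cesa-Bianchi, G.~Lugosi, and G.~Stoltz. Regret minimization under partial monitoring. \emph{Mathematics of Operations Research}, 31(3), 2006.

\bibitem{erraqabi17} A.~Erraqabi, A.~Lazaric, M.~Valko, E.~Brunskill, and Y.-E. Liu. Trading off rewards and errors in multi-armed bandits. In \emph{AISTATS}, 2017.

\bibitem{gofer16} E.~Gofer and Y.~Mansour. Lower bounds on individual sequence regret. \emph{Machine Learning}, 103(1), 2016.

\bibitem{guzman21} C.~Guzm\'an, N.~Mehta, and A.~Mortazavi. Best-case lower bounds in online learning. In \emph{NeurIPS}, 2021.

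\bibitem{ingster03} Yu.~I. Ingster and I.~A. Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.

\bibitem{maiti23} A.~Maiti, K.~Jamieson, and L.~J. Ratliff. On the limitations and possibilities of Nash regret minimization in zero-sum matrix games under noisy feedback. arXiv:2306.13233, 2023.

\bibitem{odonoghue21} B.~O'Donoghue, T.~Lattimore, and I.~Osband. Matrix games with bandit feedback. In \emph{UAI}, 2021.

\bibitem{cardoso19} A.~Rivera Cardoso, J.~Abernethy, H.~Wang, and H.~Xu. Competing against equilibria in zero-sum games with evolving payoffs. arXiv:1907.07723, 2019. Conference version in \emph{ICML}, 2019.

\bibitem{cardoso18} A.~Rivera Cardoso, H.~Wang, and H.~Xu. The online saddle point problem and online convex optimization with knapsacks. arXiv:1806.08301, 2018.

\bibitem{simchi23} D.~Simchi-Levi and C.~Wang. Multi-armed bandit experimental design: Online decision-making and adaptive inference. In \emph{AISTATS}, 2023.

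\bibitem{zhang22} M.~Zhang, P.~Zhao, H.~Luo, and Z.-H. Zhou. No-regret learning in time-varying zero-sum games. In \emph{ICML}, 2022.

\bibitem{zhang26} Y.~Zhang. Polylogarithmic Nash regret in matrix games with bandit feedback. arXiv:2609.34812, 2026.

\end{thebibliography}

\end{document}
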